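\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newenvironment{proof}{{\indent \indent \it Proof:}}{\hfill $\blacksquare$\par}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\newcommand{\R}{\mathcal{R}}

\begin{document}
\title{A Short Proof of the Propensity Formation-Containment Theorem via a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Cao, Wang and Liu that feedback gains taken from augmented Riccati equations achieve propensity formation-containment in fully heterogeneous linear multi-agent systems, provided that the observers converge. The proof applies to every positive semidefinite Riccati solution, with each propensity weight applied once. It consists of one telescoping sum and the variation-of-constants formula, and uses neither the regulation equations nor a spectral condition on the leaders. Under the original assumptions, we also show that the Riccati solutions exist and all give the same gain, and that value iteration on exact, sufficiently rich data learns this gain geometrically fast. An example shows that the value matrices themselves need not converge.
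\end{abstract}

\begin{IEEEkeywords}
Formation-containment control, heterogeneous multi-agent systems, Riccati equation, value iteration.
\end{IEEEkeywords}

\section{Introduction}
In formation-containment control of a multi-agent system (MAS), the leaders hold a prescribed shape around a reference trajectory and the followers move into their convex hull. For heterogeneous agents, a common design combines distributed observers with output regulation \cite{Jiang}. Cao, Wang and Liu \cite{CWL} recently introduced propensity formation-containment control (PFCC), in which each leader has its own formation dynamics and announces a factor that sets its pull on the followers. Their central result \cite[Theorem 1]{CWL} states that gains obtained from augmented Riccati equations achieve PFCC whenever the observers converge. A second result \cite[Theorem 4]{CWL} concerns learning these gains from data.

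The only earlier proof of the central result that we know is the original one. Most of it lies in \cite[Lemma 4]{CWL}, which expands the Riccati equation into blocks, rescales them by the propensity weights, and uses pseudo-inverse identities to reach a homogeneous Stein equation. A spectral argument then shows that the gains solve the regulation equations. Only after this are the error dynamics of leaders and followers derived. We show that this computation can be omitted altogether. The Riccati equation makes the nominal tracking error square summable from every initial state. An observer error displaces only the agent's own state, so its effect is a convolution with a part of that same decaying response.

The tools used here are classical. Telescoping a Riccati equation is a standard step in linear-quadratic control \cite{Bertsekas}. For equations with a pseudo-inverse it appears in the proof of Ferrante and Ntogramatzidis \cite[Theorem 2.1]{FN}, who obtain a positive semidefinite solution whenever the cost can be made finite from every state. The idea that a cost on the tracking error alone drives this error to zero is found in Li, Ding, Lewis and Chai \cite{Li} and in Ha, Wang and Liu \cite{Ha}. Our treatment of learning adapts a well-known product formula for the difference of two Riccati iterates, for which see \cite[Lemma 2.2]{DH}. None of these results is assumed below. The contributions are as follows.

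1) Theorem \ref{T1} proves \cite[Theorem 1]{CWL} directly, for leaders and followers at once, for every positive semidefinite Riccati solution, and for input matrices of any rank. Its proof uses no lemma. Remark \ref{Rread} explains how the original statement is read.

2) Proposition \ref{P1} shows that stabilizability and solvability of the regulation equations guarantee such a Riccati solution. Its existence is taken for granted in \cite{CWL}.

3) Theorem \ref{T2} proves the gain convergence asserted in \cite[Theorem 4]{CWL}, with a geometric rate, under the original assumptions and for exact data, which is also the setting of the original proof. The further assertion that the value matrices converge is false in general.

Section \ref{S2} sets up the problem, and Section \ref{S3} contains the proofs. Section \ref{S4} gives three examples that delimit the statements. Section \ref{S5} concludes.

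\section{Preliminaries}\label{S2}
\subsection{Notation}
The symbols $\rho(\cdot)$, $\im(\cdot)$ and $(\cdot)^+$ denote spectral radius, column space and Moore--Penrose inverse. We write $\col(\cdot)$ for vertical stacking and $\diag(\cdot)$ for a block diagonal matrix. Inequalities between symmetric matrices refer to the semidefinite order. Time indices are written in parentheses.

\subsection{Background Knowledge}
The agents are the nodes of a fixed directed graph $\mathcal G$. They are a tracking leader $0$, which receives no information, followers $\mathbb F=\{1,\dots,N\}$, and formation leaders $\mathbb L=\{N+1,\dots,N+M\}$. For $i\in\mathbb F$, let $\mathcal N_i^F$ be the set of formation leaders with a directed path to $i$.

We use two consequences of the Jordan form. First, $Z^k\to0$ if and only if $\rho(Z)<1$, and the decay is then geometric. Second, if $\rho(Z)\le1$, then $\|Z^k\|$ grows at most polynomially.

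\subsection{Problem Formulation}
The agent states, formation offsets and reference state lie in $\mathbb R^n$ and obey
\begin{align}
x_{a(k+1)}&=A_ax_{a(k)}+B_au_{a(k)}, && a\in\mathbb F\cup\mathbb L,\label{e1}\\
h_{q(k+1)}&=S_qh_{q(k)}, && q\in\mathbb L,\label{e2}\\
x^o_{(k+1)}&=A_0x^o_{(k)},\label{e3}
\end{align}
where $B_a\in\mathbb R^{n\times m_a}$. The following assumptions are numbered as in \cite{CWL}.

\begin{assumption}\label{A1}
Every node of $\mathcal G$ is reachable from node $0$, and every $\mathcal N_i^F$ is nonempty.
\end{assumption}
\begin{assumption}\label{A2}
Each $q\in\mathbb L$ knows its own propensity factor $\vartheta_q>0$.
\end{assumption}
\begin{assumption}\label{A3}
Every pair $(A_a,B_a)$ is stabilizable.
\end{assumption}
\begin{assumption}\label{A4}
$\rho(A_0)\le1$, and $\rho(S_q)\le1$ for all $q\in\mathbb L$.
\end{assumption}
\begin{assumption}\label{A5}
The equation $S_q=A_a+B_aU$ is solvable for $U$ whenever $q\in\mathbb L$ and $a\in\mathbb F\cup\{q\}$.
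\end{assumption}
\begin{assumption}\label{A6}
The equation $A_0=A_a+B_aU$ is solvable for $U$ whenever $a\in\mathbb F\cup\mathbb L$.
\end{assumption}

\begin{definition}(PFCC).
For $q\in\mathcal N_i^F$, put $\alpha_i^q=\vartheta_q/\sum_{p\in\mathcal N_i^F}\vartheta_p$. The MAS achieves PFCC if, from all initial states,
\begin{align}
x_{q(k)}-h_{q(k)}-x^o_{(k)}&\to0, && q\in\mathbb L,\label{goalL}\\
x_{i(k)}-\textstyle\sum_{q\in\mathcal N_i^F}\alpha_i^qx_{q(k)}&\to0, && i\in\mathbb F.\label{goalF}
\end{align}
\end{definition}

\section{Main Results}\label{S3}
\subsection{Model-Based Control for the PFCC Problem}
We first recall the controller of \cite{CWL}. To find its weights, each agent starts with the pairs $(q,\vartheta_q)$ of the formation leaders among its in-neighbors, and at every step merges its list with those of its in-neighbors. By induction, the list at time $k$ holds exactly the leaders with a path of length at most $k+1$ to the agent. Hence $\mathcal N_i^F$ and $\alpha_i^q$ are known by time $N+M-1$. The inputs applied earlier will not matter.

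\begin{definition}(Augmented System).
For a formation leader $q$, set
\[
w=\col(h_q,x^o),\quad S=\diag(S_q,A_0),\quad \Pi=[I_n,\ I_n].
\]
For a follower $i$ with $\mathcal N_i^F=\{q_1,\dots,q_r\}$, set
\begin{gather*}
w=\col(h_{q_1},\dots,h_{q_r},x^o),\\
S=\diag(S_{q_1},\dots,S_{q_r},A_0),\\
\Pi=[\alpha_i^{q_1}I_n,\dots,\alpha_i^{q_r}I_n,\ I_n].
\end{gather*}
In both cases drop the agent index and put
\begin{gather*}
X=\col(x,w),\quad E=\col(I_n,0),\quad C=[I_n,\ -\Pi],\\
\bar A=\diag(A,S),\quad \bar B=EB,
\end{gather*}
so that $X_{(k+1)}=\bar AX_{(k)}+\bar Bu_{(k)}$.
\end{definition}

Each agent chooses a weight $Q>0$ and a solution $P\ge0$ of the Riccati equation
\begin{equation}\label{ric}
P=C^TQC+(\bar A+\bar BK(P))^TP(\bar A+\bar BK(P)),
\end{equation}
where
\begin{equation}\label{gain}
K(P)=-(\bar B^TP\bar B)^+\bar B^TP\bar A.
\end{equation}
Given an observation $\hat w$ of $w$, it applies
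\begin{equation}\label{ctrl}
u_{(k)}=K(P)\col(x_{(k)},\hat w_{(k)}).
\end{equation}
A formation leader uses its true offset $h_q$ in $\hat w$.

\begin{theorem}\label{T1}
Consider the MAS \eqref{e1}--\eqref{e3} under Assumptions \ref{A1} and \ref{A2}. Suppose that from time $N+M-1$ on, every agent in $\mathbb F\cup\mathbb L$ applies \eqref{ctrl} with a solution $P\ge0$ of \eqref{ric}, and that $\hat w_{(k)}-w_{(k)}\to0$ for each of them. Then the MAS achieves PFCC.
\end{theorem}

\begin{proof}
Fix an agent and restart the clock at time $N+M-1$. Write $K=K(P)$, $G=\bar A+\bar BK$ and $F=A+BKE$. Then $GE=EF$ and $CE=I_n$, so $CG^kE=F^k$.

By \eqref{ric}, $C^TQC=P-G^TPG$, and therefore
\begin{equation}\label{tele}
\sum_{t=0}^{k-1}(CG^t)^TQ\,CG^t=P-(G^k)^TPG^k\le P.
\end{equation}
Since $Q>0$, taking traces gives $CG^k\to0$. In particular $F^k=CG^kE\to0$, so $\rho(F)<1$ and $\sum_t\|F^t\|<\infty$.

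The input is $u_{(k)}=KX_{(k)}+d_{(k)}$, where $d_{(k)}=K\col(0,\hat w_{(k)}-w_{(k)})\to0$. Thus $X_{(k+1)}=GX_{(k)}+EBd_{(k)}$, and
\begin{equation}\label{voc}
CX_{(k)}=CG^kX_{(0)}+\sum_{t=0}^{k-1}F^tB\,d_{(k-1-t)}.
\end{equation}
Both terms tend to zero, the second by dominated convergence.

For a formation leader, $CX_{(k)}\to0$ is \eqref{goalL}. For a follower, it says that $x_i-\sum_q\alpha_i^qh_q-x^o\to0$. Subtracting the combination of \eqref{goalL} with the weights $\alpha_i^q$, which sum to one, gives \eqref{goalF}.
\end{proof}

\begin{remark}\label{Rread}
Theorem \ref{T1} contains \cite[Theorem 1]{CWL}, which assumes all of Assumptions \ref{A1}--\ref{A6} and the same convergence of the observations. Two points of reading are involved. First, the proof of \cite[Lemma 4]{CWL} works with $P>0$. We allow every $P\ge0$, and Example \ref{Ex1} shows that a sign condition is necessary. Second, the follower protocol printed in \cite{CWL} multiplies the gain block of $\hat h_q$ by $\alpha_i^q$, although the block defined by \eqref{gain} already contains this weight. The Riccati equation and the final error equation of \cite{CWL} both correspond to \eqref{ctrl}, where the weight enters once. With the weight entering twice the statement is false (Example \ref{Ex2}).
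\end{remark}

\begin{remark}
The proof uses \eqref{ric} only as a Lyapunov equation for $G$. The formula \eqref{gain} plays no role, which is why over-actuated agents need no separate argument. The observations may come from any observer and may converge at any rate. The particular observers of \cite[Theorems 2 and 3]{CWL} are neither used nor re-examined here.
\end{remark}

The proof of the main theorem is now complete. The next two subsections show that its gains exist and can be learned.

\subsection{Existence of the Control Gains}
Fix an agent. For $P\ge0$ and any gain $L$, define
\[
\R_L(P)=C^TQC+(\bar A+\bar BL)^TP(\bar A+\bar BL),
\]
and let $\R(P)=\R_{K(P)}(P)$. Then \eqref{ric} reads $P=\R(P)$. The following least-squares facts are standard.

\begin{lemma}\label{L1}
For $P\ge0$ and every $L$,
\begin{equation}\label{ls}
\bar B^TP(\bar A+\bar BK(P))=0,\qquad \R(P)\le\R_L(P).
\end{equation}
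Moreover, $0\le P\le P'$ implies $\R(P)\le\R(P')$.
\end{lemma}

\begin{proof}
The equality follows from \eqref{gain} and $\im(\bar B^TP)\subseteq\im(\bar B^TP^{1/2})=\im(\bar B^TP\bar B)$. It gives $\R_L(P)-\R(P)=D^TPD\ge0$, where $D=\bar B(L-K(P))$. Finally, $\R(P)\le\R_{K(P')}(P)\le\R(P')$.
\end{proof}

\begin{proposition}\label{P1}
Under Assumptions \ref{A1}--\ref{A3}, \ref{A5} and \ref{A6}, equation \eqref{ric} has a solution $P_*\ge0$ that vanishes on $\ker C$.
\end{proposition}

\begin{proof}
Choose $L_0$ so that $F_0=A+BL_0$ has $\rho(F_0)<1$. Assumptions \ref{A5} and \ref{A6}, applied block by block, give a matrix $U$ with
\begin{equation}\label{reg}
\Pi S=A\Pi+BU.
\end{equation}
For $L=L_0C+[0,\ U]$, this yields $C(\bar A+\bar BL)=F_0C$. Hence $V_0=\sum_{t\ge0}(F_0^tC)^TQF_0^tC$ satisfies $V_0=\R_L(V_0)\ge\R(V_0)$. By monotonicity, the iterates $V_{j+1}=\R(V_j)$ decrease to a limit $P_*\ge0$. Letting $j\to\infty$ in
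\[
\R(P_*)\le V_{j+1}\le\R_{K(P_*)}(V_j)
\]
gives $P_*=\R(P_*)$. Since $0\le P_*\le V_0$ and $V_0$ vanishes on $\ker C$, so does $P_*$.
\end{proof}

Thus Assumption \ref{A4} is needed neither to construct the controller nor to prove that it works.

\subsection{Data-Driven Learning for the PFCC Problem}
Algorithm \ref{Alg} restates \cite[Algorithm 2]{CWL} for one agent, in terms of samples $(X,u,X')$ of state, input and next state. The minus sign in the gain update is missing from the printed algorithm, but is present in the proof of \cite[Theorem 4]{CWL}.

\begin{algorithm}[htbp]
\caption{Value iteration from data}\label{Alg}
\begin{algorithmic}[1]
\State Choose any $\hat K_0$ and any $\hat P_0\ge0$. Set $j=0$.
\State On samples with $u=\hat K_jX$, fit a symmetric $\hat P_{j+1}$ by least squares to
\[
X^T\hat P_{j+1}X=X^TC^TQCX+X'^T\hat P_jX'.
\]
\State On samples with exploratory inputs, fit $\Xi_2$ and symmetric $\Xi_1,\Xi_3$ by least squares to
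\[
X^T\Xi_1X+2u^T\Xi_2X+u^T\Xi_3u=X'^T\hat P_{j+1}X'.
\]
\State Set $\hat K_{j+1}=-\Xi_3^+\Xi_2$, increase $j$, and go to step 2.
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{A7}
The samples are exact, that is, $X'=\bar AX+\bar Bu$, and both regressions have full column rank at every iteration.
\end{assumption}

Under Assumption \ref{A7}, each fit has a unique solution, with zero residual. In step 3 it has $\Xi_2=\bar B^T\hat P_{j+1}\bar A$ and $\Xi_3=\bar B^T\hat P_{j+1}\bar B$. The algorithm is therefore the recursion
\begin{equation}\label{vi}
\hat P_{j+1}=\R_{\hat K_j}(\hat P_j),\qquad \hat K_{j+1}=K(\hat P_{j+1}).
\end{equation}
The proof in \cite{CWL} reaches \eqref{vi} by treating the observers as having converged, and then cites the standard convergence theorem in \cite{Bertsekas}. That theorem does not apply, because there is no input penalty and $(\bar A,\bar B)$ is not stabilizable when $\rho(S)=1$. We argue directly.

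\begin{theorem}\label{T2}
Let Assumptions \ref{A1}--\ref{A7} hold, and let $P\ge0$ be any solution of \eqref{ric}. Then the iterates \eqref{vi} of Algorithm \ref{Alg} satisfy
\[
\hat K_j\to K(P),\qquad E^T\hat P_j\to E^TP,
\]
both geometrically fast. If $\rho(S)<1$, then also $\hat P_j\to P$.
\end{theorem}

\begin{proof}
After discarding one step, we may assume that $\hat P_j\ge C^TQC$ and $\hat K_j=K(\hat P_j)$ for all $j\ge0$. Take $G$ and $F$ as in the proof of Theorem \ref{T1}, so that $\rho(F)<1$ by \eqref{tele}. Put $G_j=\bar A+\bar B\hat K_j$ and $\Phi_j=G_0G_1\cdots G_{j-1}$.

The columns of $G-G_j$ lie in $\im\bar B$, so the equality in \eqref{ls} gives $G_j^T\hat P_jG_j=G^T\hat P_jG_j$ and $G^TPG=G^TPG_j$. Hence $\hat P_{j+1}-P=G^T(\hat P_j-P)G_j$, and
\begin{equation}\label{prod}
\hat P_j-P=(G^j)^T(\hat P_0-P)\Phi_j.
\end{equation}

We next bound $\Phi_j$. By \eqref{vi} and the inequality in \eqref{ls},
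\[
G_j^T\hat P_jG_j\le\hat P_{j+1}\le P+G^T(\hat P_j-P)G.
\]
Induction gives
\[
(C\Phi_j)^TQ\,C\Phi_j\le\hat P_j\le P+(G^j)^T(\hat P_0-P)G^j.
\]
The matrix $G$ is block triangular with diagonal blocks $F$ and $S$, so $\rho(G)\le1$. Thus $C\Phi_j$ grows at most polynomially. So does $\Phi_j$, whose two block rows are $C\Phi_j+[0,\ \Pi S^j]$ and $[0,\ S^j]$.

Since $G^jE=EF^j$, equation \eqref{prod} now shows that $E^T(\hat P_j-P)\to0$ geometrically. If $\rho(S)<1$, then $\rho(G)<1$, and it shows that $\hat P_j\to P$.

Finally, for $Y\ge C^TQC$ we have $E^TYE\ge Q>0$. Hence $\bar B^TY\bar B$ has the same kernel as $B$, and
\[
K(Y)=-(B^TE^TYEB+I-B^+B)^{-1}B^TE^TY\bar A.
\]
This is a smooth function of $E^TY$ near $E^TP$, so $\hat K_j\to K(P)$ geometrically.
\end{proof}

The identities of \cite[Lemma 4]{CWL}, which were bypassed above, now follow as a by-product.

\begin{corollary}\label{C1}
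Under Assumptions \ref{A1}--\ref{A6}, all solutions $P\ge0$ of \eqref{ric} give the same gain $K(P)=[K_x,\ K_w]$, partitioned as $X$ is. It satisfies $\rho(A+BK_x)<1$ and
\[
K_x\Pi+K_w=B^+(\Pi S-A\Pi).
\]
\end{corollary}

\begin{proof}
The proof of Theorem \ref{T2} shows that one sequence \eqref{vi} of gains converges to every $K(P)$, so these coincide. Stability was shown after \eqref{tele}. For $T=\col(\Pi,I)$ we have $CT=0$, hence $P_*T=0$, and \eqref{reg} gives $\bar AT=TS-\bar BU$. Therefore
\[
K(P_*)T=(\bar B^TP_*\bar B)^+(\bar B^TP_*\bar B)U=B^+BU,
\]
because $\ker(\bar B^TP_*\bar B)=\ker B$. By \eqref{reg}, this is the claimed identity.
\end{proof}

\section{Examples}\label{S4}
The agents below satisfy Assumptions \ref{A3}--\ref{A6}, use $Q=I_n$, and have exact observations.

\begin{example}\label{Ex1}(The sign of $P$).
Take a formation leader with
\[
A=S_q=A_0=\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.
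\]
Let $p=(1-\sqrt5)/2$, $\kappa=p/(1+p)$, and
\[
H=\begin{bmatrix}1+p&p\\p&1+p\end{bmatrix},\qquad F=\begin{bmatrix}1&1\\-\kappa&-\kappa\end{bmatrix}.
\]
For the indefinite matrix $P=C^THC$, we get $K(P)=-\kappa[1,\ 1]C$ and $C(\bar A+\bar BK(P))=FC$. Since $p^2=p+1$, we have $H=I_2+F^THF$, so $P$ solves \eqref{ric}. But $F$ has the eigenvalue $1/(1+p)>1$, so \eqref{goalL} fails.
\end{example}

\begin{example}\label{Ex2}(The propensity weights).
Take $n=1$ and a follower with $A=0$ and $B=1$, influenced by two leaders $q_1,q_2$ with equal factors. Let $S=I_3$. Corollary \ref{C1} and \eqref{gain} give $K(P)=[0,\frac12,\frac12,1]$. Under \eqref{ctrl}, the follower reaches the correct point $\frac12(h_{q_1}+h_{q_2})+x^o$ in one step. Applying the weights a second time sends it to $\frac14(h_{q_1}+h_{q_2})+x^o$.
\end{example}

\begin{example}\label{Ex3}(The value matrices).
Take $n=1$ and a formation leader with $A=0$, $B=1$ and $S=\diag(-1,1)$. For a $2\times2$ matrix $Z\ge0$, let $P_Z=C^TC+\diag(0,Z)$. Then $K(P_Z)=-C\bar A$ and $\R(P_Z)=P_{SZS}$. Every diagonal $Z\ge0$ therefore gives a solution of \eqref{ric}. Now start \eqref{vi} from $\hat K_0=-C\bar A$ and
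\[
\hat P_0=P_Z>0,\qquad Z=\begin{bmatrix}2&1\\1&2\end{bmatrix}.
\]
The off-diagonal entry of $Z$ changes sign at every step, so the gains are constant while $\hat P_j$ has no limit. The convergence of value matrices asserted in \cite[Theorem 4]{CWL} thus fails without a further hypothesis, such as $\rho(S)<1$.
\end{example}

\section{Conclusions}\label{S5}
With convergent observers, any positive semidefinite solutions of the augmented Riccati equations yield PFCC, and the two identities \eqref{tele} and \eqref{voc} prove it. Stabilizability and the regulation equations guarantee that such solutions exist. The spectral condition on the leaders enters only in the convergence of value iteration and the identification of its limit. The learning result was proved for exact data, and the effect of observer errors on the regressions is not addressed here.

\end{document}
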